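\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\iw}{\mathcal{IW}}
\newcommand{\eqd}{\stackrel{d}{=}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\begin{center}
{\Large\sc A joint confidence distribution for Gaussian connectivity networks, exact on every edge}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip
\noindent{\bf Abstract.}
Inference on a connectivity network calls for a distribution on positive-definite correlation matrices whose intervals have the coverage they announce. For a single correlation, Fisher's distribution of 1930 has exact coverage. We prove that, for $n\ge2$ iid centered Gaussian observations of any number $K$ of regions, the Fisher distributions of all $K(K-1)/2$ correlations are the marginals of one explicit law. This law is induced by a one-dimensional mixture of Inverse-Wishart distributions. Its quantile-based rectangles have simultaneous coverage error at most $C\{\log^3(nK)/n\}^{1/4}$, uniformly over all positive-definite covariance matrices. We then determine how far Bayes' rule can reproduce these marginals. When $n\ge K\ge3$, some prior, proper or not, gives Fisher's distribution on a set of edges if and only if that set is a disjoint union of stars. Moreover, for $K\ge3$, no positive $C^2$ prior density satisfies the first-order probability matching equations of all the correlations.

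\section{Introduction}

A functional connectivity network is the matrix of correlations between the fMRI signals of $K$ brain regions. For a single subject it is inferred from a short recording, and an edge is reported when an interval for its weight excludes zero. Two things are asked of the distribution from which these intervals are read. It should be \emph{coherent}, meaning supported on positive-definite correlation matrices. It should also be \emph{calibrated}, so that an interval of probability $0.9$ contains the true correlation in $90\%$ of experiments.

Jiang et al.\ (2026) stress the first requirement. They object to models that give each correlation its own distribution, because the entries then need not form a positive-definite matrix. They work instead with Inverse-Wishart posteriors and a mixture extension. Chevaux et al.\ (2026) build simultaneous credible rectangles from Inverse-Wishart posteriors and support them with a Bernstein--von Mises theorem. Their data sets have $K=89$ and $107$ regions for $n=68$ and $95$ observations, so guarantees that allow $K>n$ are of practical concern.

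For one edge, the second requirement is met by the distribution with which Fisher (1930) introduced the fiducial argument. Geisser and Cornfield (1963) compared it with posteriors of Inverse-Wishart type. Berger and Sun (2008) showed that for $K=2$ it is the posterior under a right-Haar prior. That prior treats the two variables differently, and its extension to $K>2$ depends on an ordering of the variables (Sun and Berger, 2007). Serving many parameters with one prior is the problem of simultaneous matching (Datta, 1996) and of overall objective priors (Berger et al., 2015). Outside the Bayesian framework, exact confidence distributions for several parameters need not be the marginals of any joint law (Wilkinson, 1977; Schweder and Hjort, 2016). We know of no earlier result deciding whether coherence and exact calibration are compatible for the correlations of three or more variables.

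We show that they are, for iid Gaussian data with any $K$ and any $n\ge2$ (Theorem~\ref{thm:exact}). The construction starts from a fact used by Jiang et al.\ (2026) to compute prior moments: each Inverse-Wishart correlation is distributed as a sample correlation. A random entrywise correction of the scale matrix turns this law into Fisher's. The same correction makes the scale matrix positive definite when $K>n$.

Our second contribution is that the dependence between edges is asymptotically correct whenever $\log^3K=o(n)$, with no assumption on the covariance matrix beyond positive definiteness (Theorem~\ref{thm:joint}). For comparison, the general bound of Chernozhukov et al.\ (2022), which concerns sums of independent vectors, needs $\log^5K=o(n)$. Better bounds are known under further structure, such as a common factor (Koike, 2021) or a lower bound on the eigenvalues (Chernozhukov et al., 2023).

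Our third contribution explains why the construction is not obtained from a prior. For $n\ge K\ge3$, a posterior can have Fisher's marginals on at most $K-1$ edges, and we identify the possible sets of edges (Theorem~\ref{thm:stars}). For $K\ge3$, a positive $C^2$ prior cannot calibrate all edges even to first order (Theorem~\ref{thm:match}).

\paragraph{Organization.} Section~\ref{sec:exact} constructs the distribution. Section~\ref{sec:joint} treats simultaneous inference, and Section~\ref{sec:bayes} the comparison with posteriors. The proofs are in Appendix~\ref{app}.

\paragraph{Notations.} An edge is a pair $e=\{k,k'\}$ of distinct regions, and there are $d=K(K-1)/2$ of them. For a symmetric matrix $M$, we write $M_e$ for the entry $M_{kk'}$, $M|_I$ for the principal submatrix on $I$, $R(M)$ for the associated correlation matrix, and $f[M]$ for the result of applying $f$ to each entry. We set
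\[
z(x)=\operatorname{artanh}x,\qquad t(x)=\sinh z(x)=\frac{x}{\sqrt{1-x^2}},
\]
and $z(M)$ is the vector with coordinates $z_e(M)=z(R(M)_e)$. Within a formula, the chi variables $\chi_m$ and the standard normal $Z$ are independent. Unless stated otherwise, $C$ and the constants in $O(\cdot)$ are absolute.

\section{A coherent distribution with exact marginals}\label{sec:exact}

\subsection{Connectivity model}

We observe $x_1,\dots,x_n$ iid from $\mathcal N(0,\Sigma)$ in $\mathbb R^K$, with $\Sigma\succ0$ and $n,K\ge2$. If the mean is unknown, one centers the data and replaces $n$ by $n-1$. Let
\[
S=\frac1n\sum_{i=1}^nx_ix_i^\top,\qquad \rho=R(\Sigma),\qquad r=R(S).
\]
The number $t(r_e)$ is the cotangent of the angle between two signals in $\mathbb R^n$. Projecting one signal on the other gives the classical representation
\begin{equation}\label{eq:sample}
t(r_e)\eqd\frac{\chi_n\,t(\rho_e)+Z}{\chi_{n-1}}.
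\end{equation}

\paragraph{Fisher's distribution.} Solving \eqref{eq:sample} for the parameter, as in Dawid and Stone (1982), leads to the distribution function
\begin{equation}\label{eq:fisher}
H(y\mid x)=\Pb\left(\frac{\chi_{n-1}\,t(x)+Z}{\chi_n}\le t(y)\right),\qquad x,y\in(-1,1).
\end{equation}
Fisher's distribution for $\rho_e$ is $H(\cdot\mid r_e)$. By \eqref{eq:sample} and the symmetry of $Z$, $H(\rho_e\mid x)=\Pb(r_e\ge x)$. Hence $H(\rho_e\mid r_e)$ is uniform on $(0,1)$, and every quantile of Fisher's distribution is an exact confidence bound.

\subsection{An Inverse-Wishart mixture}

For $\Psi\succ0$ and $\nu>K-1$, the law $\iw(\Psi,\nu)$ has density proportional to
\[
|M|^{-(\nu+K+1)/2}\exp\{-\tfrac12\tr(\Psi M^{-1})\},\qquad M\succ0.
\]
Its correlations have the form \eqref{eq:sample}, where the numerator has one more degree of freedom than the denominator. In \eqref{eq:fisher} it has one fewer. We remove the two extra degrees of freedom with the maps
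\[
f_\beta(x)=\frac{\beta x}{\sqrt{1-(1-\beta^2)x^2}},\qquad 0<\beta<1,
\]
which satisfy $f_\beta(1)=1$ and $t(f_\beta(x))=\beta\,t(x)$.

\begin{definition}\label{def:law}
Given the data, draw $U$ uniformly on $(0,1)$ and set
\[
\beta=U^{1/(n-1)},\qquad \Sigma^*\mid\beta\sim\iw\big(f_\beta[r],\;n+K-1\big),\qquad R^*=R(\Sigma^*).
\]
Probability conditional on the data is denoted by $\Pb^*$.
\end{definition}

\begin{theorem}\label{thm:exact}
For all $n,K\ge2$ and $\Sigma\succ0$, the following hold for almost every sample.
\begin{enumerate}
\item $f_\beta[r]\succ0$ for all $\beta\in(0,1)$, and $R^*$ has a positive density on the set of positive-definite correlation matrices.
\item For every set $I$ of at least two regions, $R^*|_I$ has the law given by Definition~\ref{def:law} applied to these regions alone.
\item For every edge $e$, $R^*_e$ has Fisher's distribution $H(\cdot\mid r_e)$.
\end{enumerate}
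Consequently, for fixed $0\le p<p'\le1$, the interval between the $p$- and $p'$-quantiles of $R_e^*$ contains $\rho_e$ with probability exactly $p'-p$.
\end{theorem}

The proof is in Appendix~\ref{app:exact}. There is no hyperparameter, and an exact draw costs $O(K^3)$ operations. If an edge is reported when its equal-tailed interval of probability $1-\alpha$ excludes zero, then each null edge is reported with probability exactly $\alpha$.

\begin{remark}
An informative Inverse-Wishart posterior has no such guarantee. With the data-scaled hyperparameters of Jiang et al.\ (2026), the correlation of the posterior scale matrix is a fixed convex combination of $r_e$ and a prior value smaller than $1$. The upper end of the equal-tailed interval is therefore bounded away from $1$, and the coverage is zero for $\rho_e$ close enough to $1$.
\end{remark}

\section{Simultaneous inference on all edges}\label{sec:joint}

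A joint law is useful only if its dependence structure is meaningful. We compare the error it announces with the error actually made, namely
\[
Y^*=\sqrt n\,\{z(R^*)-z(r)\}\qquad\text{and}\qquad Y=\sqrt n\,\{z(\rho)-z(r)\}.
\]
We also consider the quantile-based rectangles of Besag et al.\ (1995) and Chevaux et al.\ (2026). With $q_e$ the quantile function of $R_e^*$, let
\[
\mathcal B_\alpha=\prod_e\,[q_e(p),q_e(1-p)],
\]
where $p\in(0,1/2)$ is chosen from the data so that $\Pb^*(R^*\in\mathcal B_\alpha)=1-\alpha$.

\begin{theorem}\label{thm:joint}
Let $\Delta=\{\log^3(nK)/n\}^{1/4}$. There is an absolute constant $C$ such that, for all $n,K\ge2$ and $\Sigma\succ0$:
\begin{enumerate}
\item with probability at least $1-1/n$,
\[
\sup_B\big|\Pb^*(Y^*\in B)-\Pb(Y\in B)\big|\le C\Delta,
\]
where $B$ ranges over all rectangles (products of intervals) of $\mathbb R^d$;
\item for every $\alpha\in(0,1)$, $\big|\Pb(\rho\in\mathcal B_\alpha)-(1-\alpha)\big|\le C\Delta$.
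\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:joint}. Reporting the edges whose side of $\mathcal B_\alpha$ excludes zero thus has family-wise error at most $\alpha+C\Delta$. The coverage is also at most $1-\alpha+C\Delta$. So the rectangle is not conservative in the limit $\Delta\to0$, even when regions are nearly collinear.

\begin{remark}
Point 1 extends to the comparison of two independent scans. Translates and reflections of rectangles are rectangles, so the two errors can be replaced one at a time. With probability at least $1-1/n_1-1/n_2$, the announced and actual errors for $z(\rho^{(1)})-z(\rho^{(2)})$ then agree on rectangles up to $C(\Delta_1+\Delta_2)$.
\end{remark}

\section{Comparison with posterior distributions}\label{sec:bayes}

\subsection{Exact agreement at a fixed sample size}

In this subsection, a prior is any nonzero $\sigma$-finite measure on $\{\Sigma\succ0\}$ whose posterior is proper for almost every sample. It may be improper or singular, and it may depend on $n$. We say that it \emph{reproduces} the edge $e$ if the posterior distribution of $\rho_e$ is $H(\cdot\mid r_e)$ for almost every sample. A star is a set of edges with a common endpoint.

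\begin{theorem}\label{thm:stars}
Let $n\ge K\ge3$. There is a prior reproducing every edge of a set $\mathcal F$ if and only if $\mathcal F$ is a union of vertex-disjoint stars. In particular, no prior reproduces more than $K-1$ edges.
\end{theorem}

The proof is in Appendix~\ref{app:stars}. For two regions, the only solutions are combinations of the two right-Haar priors, each of which singles out one endpoint. When two reproduced edges meet, both must single out their common endpoint. An edge with a neighbor at each end is then left with no solution.

\subsection{Agreement to first order}

A posterior might be calibrated without having Fisher's marginals. Let $\mathcal I$ be the Fisher information for $\Sigma$, and let $\pi$ be a smooth positive prior density. Under the usual regularity conditions, the posterior quantiles of $\rho_e$ have coverage error $o(n^{-1/2})$ at every $\Sigma$ if and only if
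\begin{equation}\label{eq:match}
\operatorname{div}\left(\pi\,\frac{\mathcal I^{-1}\nabla\rho_e}{(\nabla\rho_e^\top\mathcal I^{-1}\nabla\rho_e)^{1/2}}\right)=0
\end{equation}
(Datta and Ghosh, 1995).

\begin{theorem}\label{thm:match}
For $K\ge3$, no positive $C^2$ function $\pi$ on $\{\Sigma\succ0\}$ satisfies \eqref{eq:match} for the three edges of a triangle.
\end{theorem}

The proof is in Appendix~\ref{app:match}.

\section{Conclusion and perspectives}

For iid Gaussian signals, exact edgewise calibration is compatible with positive definiteness in every dimension. One extra uniform variable turns an Inverse-Wishart sampler into a sampler with both properties, and its simultaneous statements are asymptotically valid when $\log^3K=o(n)$. For $n\ge K\ge3$, no posterior has the same marginals.

Several questions remain. We do not know whether the rate in Theorem~\ref{thm:joint} is sharp, or whether Theorem~\ref{thm:stars} extends to $n<K$. Exactness relies on independence and normality, which wavelet coefficients of fMRI signals satisfy only approximately. Finally, the distribution uses no expert information. Such information can guide the choice of the levels $p,p'$ on each edge without affecting Theorem~\ref{thm:exact}, and the best way to make this choice deserves study.

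\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=1pt}
\item Berger, J. O., Bernardo, J. M. and Sun, D. (2015). Overall objective priors. \emph{Bayesian Anal.} 10, 189--221.
\item Berger, J. O. and Sun, D. (2008). Objective priors for the bivariate normal model. \emph{Ann. Statist.} 36, 963--982.
\item Besag, J., Green, P., Higdon, D. and Mengersen, K. (1995). Bayesian computation and stochastic systems. \emph{Statist. Sci.} 10, 3--41.
\item Chatterjee, S. (2005). An error bound in the Sudakov--Fernique inequality. arXiv:math/0510424.
\item Chernozhukov, V., Chetverikov, D. and Kato, K. (2017). Central limit theorems and bootstrap in high dimensions. \emph{Ann. Probab.} 45, 2309--2352.
\item Chernozhukov, V., Chetverikov, D., Kato, K. and Koike, Y. (2022). Improved central limit theorem and bootstrap approximations in high dimensions. \emph{Ann. Statist.} 50, 2562--2586.
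\item Chernozhukov, V., Chetverikov, D. and Koike, Y. (2023). Nearly optimal central limit theorem and bootstrap approximations in high dimensions. \emph{Ann. Appl. Probab.} 33, 2374--2425.
\item Chevaux, A., Arbel, J., Kon Kam King, G. and Achard, S. (2026). Credible rectangles for high-dimensional posterior comparison. arXiv:2605.30072.
\item Datta, G. S. (1996). On priors providing frequentist validity of Bayesian inference for multiple parametric functions. \emph{Biometrika} 83, 287--298.
\item Datta, G. S. and Ghosh, J. K. (1995). On priors providing frequentist validity for Bayesian inference. \emph{Biometrika} 82, 37--45.
\item Dawid, A. P. and Stone, M. (1982). The functional-model basis of fiducial inference. \emph{Ann. Statist.} 10, 1054--1067.
\item Fisher, R. A. (1930). Inverse probability. \emph{Proc. Cambridge Philos. Soc.} 26, 528--535.
\item Geisser, S. and Cornfield, J. (1963). Posterior distributions for multivariate normal parameters. \emph{J. R. Stat. Soc. B} 25, 368--376.
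\item Gupta, A. K. and Nagar, D. K. (2000). \emph{Matrix Variate Distributions}. Chapman \& Hall/CRC.
\item Haff, L. R. (1979). An identity for the Wishart distribution with applications. \emph{J. Multivariate Anal.} 9, 531--544.
\item Jiang, Y., Chevaux, A., Meiring, W., Petersen, A., Kon Kam King, G., Arbel, J. and Achard, S. (2026). Prior elicitation for Bayesian estimation of single-subject connectivity networks. arXiv:2605.02587.
\item Koike, Y. (2021). Notes on the dimension dependence in high-dimensional central limit theorems for hyperrectangles. \emph{Jpn. J. Stat. Data Sci.} 4, 257--297.
\item Pearson, K. and Filon, L. N. G. (1898). Mathematical contributions to the theory of evolution IV. \emph{Philos. Trans. R. Soc. A} 191, 229--311.
\item Schoenberg, I. J. (1942). Positive definite functions on spheres. \emph{Duke Math. J.} 9, 96--108.
\item Schweder, T. and Hjort, N. L. (2016). \emph{Confidence, Likelihood, Probability}. Cambridge University Press.
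\item Sun, D. and Berger, J. O. (2007). Objective Bayesian analysis for the multivariate normal model. In \emph{Bayesian Statistics 8}. Oxford University Press.
\item Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
\item Wilkinson, G. N. (1977). On resolving the controversy in statistical inference. \emph{J. R. Stat. Soc. B} 39, 119--171.
\end{list}}

\appendix
\section{Proofs}\label{app}

We use throughout the marginalization property (Gupta and Nagar, 2000)
\begin{equation}\label{eq:marg}
M\sim\iw(\Psi,\nu)\quad\Longrightarrow\quad M|_I\sim\iw(\Psi|_I,\;\nu-K+|I|).
\end{equation}

\subsection{Theorem \ref{thm:exact}}\label{app:exact}

\begin{proof}
\textbf{Point 1.} Almost surely $|r_e|<1$ for all $e$, because $n\ge2$ and $\Sigma\succ0$. On $[-1,1]$,
\begin{equation}\label{eq:series}
f_\beta(x)=\beta\sum_{j\ge0}\binom{2j}{j}\Big(\frac{1-\beta^2}{4}\Big)^jx^{2j+1},
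\end{equation}
and all the coefficients are positive. As in Schoenberg (1942), we use Schur's product theorem: the entrywise powers of $r$ are positive semidefinite. They converge to the identity, so those of high order are positive definite. Hence $f_\beta[r]\succ0$. The density of $\Sigma^*$ is then positive on the whole cone, which gives the claim about $R^*$.

\textbf{Point 2.} By \eqref{eq:marg}, given $\beta$ the block $\Sigma^*|_I$ has law $\iw(f_\beta[r|_I],\,n+|I|-1)$.

\textbf{Point 3.} Take $I=e$. Given $\beta$, the inverse of $\Sigma^*|_I$ is Wishart with $n+1$ degrees of freedom and scale $(f_\beta[r|_I])^{-1}$. Inverting a $2\times2$ matrix changes the sign of its correlation. So \eqref{eq:sample}, with $n+1$ in place of $n$, gives
\[
t(R_e^*)\eqd\frac{\chi_{n+1}\,t(f_\beta(r_e))+Z}{\chi_n}=\frac{\beta\chi_{n+1}\,t(r_e)+Z}{\chi_n},
\]
with $\beta$ independent of the other variables. Now $\beta^2\sim\mathrm{Beta}(\frac{n-1}2,1)$, so $\beta^2\chi^2_{n+1}\eqd\chi^2_{n-1}$ by the beta--gamma identity. This is \eqref{eq:fisher}. The coverage statement follows because $H(\rho_e\mid r_e)$ is uniform.
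\end{proof}

\subsection{Theorem \ref{thm:joint}}\label{app:joint}

Let $\delta_k$ denote the canonical basis vectors, and write $M\approx_\varepsilon N$ for $(1-\varepsilon)N\preceq M\preceq(1+\varepsilon)N$. Differentiating in $\log\lambda$ shows that
\begin{equation}\label{eq:arsinh}
|\operatorname{arsinh}(\lambda x)-\operatorname{arsinh}x|\le|\log\lambda|,\qquad\lambda>0.
\end{equation}
The first lemma linearizes $z_e$, uniformly up to correlations $\pm1$.

\begin{lemma}\label{lem:lin}
Let $P\succ0$ be a correlation matrix and $e=\{k,k'\}$. Put
\[
u_e=\frac{\delta_k+\delta_{k'}}{\sqrt{2(1+P_e)}},\qquad v_e=\frac{\delta_k-\delta_{k'}}{\sqrt{2(1-P_e)}},\qquad A_e=\tfrac12(u_eu_e^\top-v_ev_e^\top).
\]
For $M$ with $M|_e\succ0$, let $a=u_e^\top Mu_e$, $b=v_e^\top Mv_e$ and $c=u_e^\top Mv_e$. Then
\begin{equation}\label{eq:lin}
\sinh z_e(M)=\frac{\sinh\{z(P_e)+\frac12\log(a/b)\}}{\sqrt{1-c^2/(ab)}}.
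\end{equation}
If $M|_e\approx_\varepsilon P|_e$ with $\varepsilon\le1/4$, then $z_e(M)=z(P_e)+\tr(A_eM)+O(\varepsilon^2)$.
\end{lemma}

\begin{proof}
Let $p_\pm=\sqrt{(1\pm P_e)/2}$, so that $\delta_k=p_+u_e+p_-v_e$ and $\delta_{k'}=p_+u_e-p_-v_e$. Then $M_e=p_+^2a-p_-^2b$ and $\det(M|_e)=4p_+^2p_-^2(ab-c^2)$. Since $\sinh z_e(M)=M_e/\sqrt{\det(M|_e)}$ and $p_+/p_-=\exp z(P_e)$, we obtain \eqref{eq:lin}.

The vectors $u_e,v_e$ are orthonormal for $P$. So under the last hypothesis $|a-1|,|b-1|,|c|\le\varepsilon$. The expansion follows from \eqref{eq:arsinh} and $\tr(A_eM)=(a-b)/2$.
\end{proof}

We need Nazarov's inequality (Chernozhukov et al., 2017, Lemma A.1). If $G$ is a centered Gaussian vector in $\mathbb R^N$, $N\ge2$, with unit variances, then
\begin{equation}\label{eq:naz}
\Pb(G\le y+h\mathbf 1)-\Pb(G\le y)\le Ch\sqrt{\log N},\qquad y\in\mathbb R^N,\ h>0.
\end{equation}
The next lemma uses interpolation with a Stein kernel, as in Chernozhukov et al.\ (2022). It writes the Hessian of the smooth maximum through increments, as in Chatterjee (2005). The gain comes from assuming a \emph{relative} error on increments and applying the Stein identity a second time.

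\begin{lemma}\label{lem:comp}
Let $L\ge1$, $2d\le e^{2L}$ and $\varepsilon\ge e^{-L}$. Let $G\sim\mathcal N(0,\Gamma)$ in $\mathbb R^d$, with $\Gamma_{jj}=1$. Let $V$ be a random vector and $\tau\succeq0$ a random matrix such that
\begin{equation}\label{eq:stein}
\E[V_j\varphi(V)]=\sum_l\E[\tau_{jl}\,\partial_l\varphi(V)]
\end{equation}
for all $j$ and all smooth bounded $\varphi$ with bounded derivatives. Suppose that, on an event $\mathcal E$, $|V|_\infty\le C_0\sqrt L$ and
\begin{equation}\label{eq:rel}
|w^\top(\tau-\Gamma)w|\le\varepsilon\,(w^\top\Gamma w+1/L)\qquad\text{for all }w=\delta_j\pm\delta_l.
\end{equation}
Suppose also that
\begin{equation}\label{eq:bad}
\E\big[(1+|V|_\infty+\max_j\tau_{jj})\,1_{\mathcal E^c}\big]\le e^{-3L}.
\end{equation}
Then $|\Pb(V\in B)-\Pb(G\in B)|\le C\sqrt{\varepsilon L}$ for all rectangles $B$, where $C$ depends only on $C_0$.
\end{lemma}

\begin{proof}
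Constants in this proof may depend on $C_0$. Replace $V,G$ by $(V,-V),(G,-G)$. The hypotheses \eqref{eq:stein}--\eqref{eq:bad} persist, the dimension is at most $e^{2L}$, and it suffices to treat sets $\{x\le y\}$. Take $G$ independent of $(V,\tau)$. For $s\in[0,1]$ put
\[
W_s=\sqrt s\,V+\sqrt{1-s}\,G,\qquad\tau_s=s\tau+(1-s)\Gamma.
\]
The pair $(W_s,\tau_s)$ also satisfies \eqref{eq:stein}. We shall bound
\[
\mathcal D=\sup_{s,y}|\Pb(W_s\le y)-\Pb(G\le y)|.
\]
Let $h=C_1\sqrt\varepsilon$, with $C_1\ge2$ to be chosen. We may assume $h\sqrt L\le1$, as the claim is otherwise trivial. In particular $\varepsilon\le1/4$.

\emph{Smoothing.} Fix $y$. Let $\ell(x)=\max_j(x_j-y_j)$, $\lambda=2L/h$ and
\[
F(x)=\lambda^{-1}\log\sum_j\exp\{\lambda(x_j-y_j)\},
\]
so that $\ell\le F\le\ell+h$. The gradient $q=\nabla F$ is a probability vector, and
\[
\nabla^2F=\frac\lambda2\sum_{j,l}q_jq_l(\delta_j-\delta_l)(\delta_j-\delta_l)^\top.
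\]
Choose a smooth nondecreasing $g$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[h,\infty)$, with $g'\le C/h$ and $|g''|\le C/h^2$. Then $\psi=g\circ F$ satisfies $1_{\{\ell>h\}}\le\psi\le1_{\{\ell>-h\}}$. By \eqref{eq:naz},
\begin{equation}\label{eq:smooth}
\mathcal D\le Ch\sqrt L+\sup_{s,y}|\E\psi(W_s)-\E\psi(G)|.
\end{equation}
Both $g'(F(W_s))$ and $g''(F(W_s))$ vanish outside the event $\{-h<\ell(W_s)\le h\}$. Its probability $p_s$ is at most $Ch\sqrt L+2\mathcal D$.

\emph{Interpolation.} By \eqref{eq:stein} and Gaussian integration by parts,
\[
\frac{d}{ds}\E\psi(W_s)=\tfrac12\E\big[g''\,q^\top(\tau-\Gamma)q+g'\tr\{(\tau-\Gamma)\nabla^2F\}\big].
\]
On $\mathcal E$, polarization in \eqref{eq:rel} gives $\max_{j,l}|\tau_{jl}-\Gamma_{jl}|\le C\varepsilon$. The formula for $\nabla^2F$ and \eqref{eq:rel} give
\[
|\tr\{(\tau-\Gamma)\nabla^2F\}|\le\varepsilon\tr(\Gamma\nabla^2F)+\varepsilon/h.
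\]
Substitute $\Gamma=\tau_s-s(\tau-\Gamma)$ on the right and rearrange. On $\mathcal E$ this yields
\[
|\tr\{(\tau-\Gamma)\nabla^2F\}|\le2\varepsilon\tr(\tau_s\nabla^2F)+2\varepsilon/h.
\]
The quantity $g'\tr(\tau_s\nabla^2F)$ is nonnegative everywhere, so its integral over $\mathcal E$ is at most its expectation. Applying the Stein identity for $W_s$ to the components of $\nabla\psi$ gives
\[
\E[g'\tr(\tau_s\nabla^2F)]=\E[g'\,q^\top W_s]-\E[g''\,q^\top\tau_sq].
\]
On $\mathcal E\cap\{|G|_\infty\le5\sqrt L\}$ we have $|q^\top W_s|\le C\sqrt L\le C/h$ and $q^\top\tau_sq\le C$. This event therefore contributes at most $Ch^{-2}p_s$ to the right-hand side.

All the integrands above are bounded by $CLh^{-2}(1+|V|_\infty+|G|_\infty+\max_j\tau_{jj})$. By \eqref{eq:bad}, independence and the Gaussian tail, the excluded events contribute at most $CL^{3/2}h^{-2}e^{-3L}\le C\varepsilon$. Altogether,
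\[
\Big|\frac d{ds}\E\psi(W_s)\Big|\le C\varepsilon h^{-2}p_s+C\varepsilon\le CC_1^{-2}(h\sqrt L+\mathcal D)+C\varepsilon,
\]
where $C$ does not depend on $C_1$. Choose $C_1$ with $CC_1^{-2}\le1/2$, integrate in $s$, and use \eqref{eq:smooth}. This gives $\mathcal D\le C\sqrt{\varepsilon L}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:joint}]
By rescaling the regions we may assume $\Sigma=\rho$. Put $L=\log(nK)$ and $\varepsilon=\sqrt{L/n}$, so that $\Delta=\sqrt{\varepsilon L}$. We may assume that $\Delta$ is below a small absolute constant. Then $n$ is large and $L^3\le n$.

Take $u_e,v_e,A_e$ from Lemma~\ref{lem:lin} with $P=\rho$. Let $G\sim\mathcal N(0,\Gamma)$, where $\Gamma_{ee'}=2\tr(A_e\rho A_{e'}\rho)$. Note that $\Gamma_{ee}=1$ and $\tr(A_e\rho)=0$. We use three facts.
\begin{itemize}
\item[(a)] Let $W$ be a Wishart matrix of dimension at most $4$, with identity scale and between $n$ and $n+3$ degrees of freedom. Then $W/n$ is within $C\varepsilon$ of the identity in operator norm, except with probability $e^{-20L}$ (Vershynin, 2018, Theorem 4.6.1).
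\item[(b)] Each matrix $A=A_e\pm A_{e'}$ is supported on a set $I$ of at most four regions. For $M,N\succeq0$, $\tr(AMAN)$ depends only on $M|_I$ and $N|_I$, and is increasing in each.
\item[(c)] By \eqref{eq:naz}, moving the faces of a rectangle by $O(L/\sqrt n)$ changes its probability under $G$ by $O(\Delta^2)$.
\end{itemize}

\textbf{Step 1: the law of $Y$.} Let $\mathcal G$ be the event that $S|_I\approx_{C\varepsilon}\rho|_I$ for all $|I|\le4$. By (a), $\Pb(\mathcal G^c)\le e^{-16L}$. Set $V_e=\sqrt n\tr(A_eS)$. Gaussian integration by parts in each $x_i$ gives \eqref{eq:stein} with
\[
\tau_{ee'}=2\tr(A_e\rho A_{e'}S).
\]
On $\mathcal G$ we have $|V|_\infty\le C\sqrt L$, and (b) gives \eqref{eq:rel} with $C\varepsilon$ in place of $\varepsilon$. Each $V_e$ and each $\tau_{ee}$ has a bounded second moment, so \eqref{eq:bad} follows from the Cauchy--Schwarz inequality.

Lemma~\ref{lem:lin} gives $|Y+V|_\infty\le CL/\sqrt n$ on $\mathcal G$. By Lemma~\ref{lem:comp}, (c) and the symmetry of $G$,
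\begin{equation}\label{eq:Y}
\sup_B|\Pb(Y\in B)-\Pb(G\in B)|\le C\Delta.
\end{equation}

\textbf{Step 2: the effect of $f_\beta$.} Fix a sample in $\mathcal G$ and a value of $\beta$ with $\log(1/\beta)\le20L/(n-1)$. The other values of $\beta$ have probability $e^{-20L}$. Let $\Psi=Df_\beta[r]D$, where $D=\operatorname{diag}(S_{kk}^{1/2})$. By \eqref{eq:series}, $\Psi-\beta S\succeq0$.

Since $0\le f_\beta'\le\beta^{-2}$ and $f_\beta(\pm1)=\pm1$, we have $1\pm f_\beta(x)\le\beta^{-2}(1\pm x)$. The blocks $f_\beta[r]|_e$ and $r|_e$ have the same eigenvectors, so
\begin{equation}\label{eq:two}
\beta S|_e\preceq\Psi|_e\preceq\beta^{-2}S|_e.
\end{equation}
Thus $w^\top(\Psi-\beta S)w\le CL/n$ for every $w$ among the vectors $u_e,v_e$. The Cauchy--Schwarz inequality for the form $\Psi-\beta S$ gives $|w^\top(\Psi-S)w'|\le CL/n$ for any two such vectors, even from different edges. Therefore, for $A=A_e\pm A_{e'}$,
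\begin{equation}\label{eq:add}
\tr(A\Psi A\Psi)=\tr(ASAS)+O(L/n),
\end{equation}
and $L/n\le\varepsilon/L$ because $L^3\le n$.

\textbf{Step 3: the law of $Y^*$.} Keep the sample and $\beta$ fixed. Let $m=n-2$ and $M\sim\iw(m\Psi,n+K-1)$, so that we may take $R^*=R(M)$. Set
\[
V^*_e=\sqrt m\,\tr\{A_e(M-\Psi)\}.
\]
The matrix $\Omega=M^{-1}$ has density proportional to $|\Omega|^{m/2}\exp\{-m\tr(\Psi\Omega)/2\}$, which vanishes on the boundary of the cone. In the direction $A_e$, its logarithmic derivative is $\sqrt m\,V_e^*/2$, and the derivative of $M$ is $-MA_eM$. Integration by parts in $\Omega$, as in Haff (1979), gives \eqref{eq:stein} for $V^*$ with
\[
\tau^*_{ee'}=2\tr(A_eMA_{e'}M).
\]

By \eqref{eq:marg} and (a), the event $\mathcal E$ that $M|_I\approx_{C\varepsilon}\Psi|_I$ for all $|I|\le4$ has probability at least $1-e^{-16L}$. On $\mathcal E$ we have $|V^*|_\infty\le C\sqrt L$. Moreover, (b) and \eqref{eq:add} give
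\[
\tr(AMAM)=\{1+O(\varepsilon)\}\tr(A\rho A\rho)+O(\varepsilon/L),\qquad A=A_e\pm A_{e'}.
\]
This is \eqref{eq:rel} with $C\varepsilon$ in place of $\varepsilon$.

For $w\in\{u_e,v_e\}$ we have $w^\top Mw\eqd m\,w^\top\Psi w/\chi_n^2$, with $w^\top\Psi w\le2$. Also $\tau_{ee}^*\le(u_e^\top Mu_e)^2+(v_e^\top Mv_e)^2$. So $V_e^*$ and $\tau^*_{ee}$ have bounded second moments, and \eqref{eq:bad} follows as before.

On $\mathcal E$, by \eqref{eq:two}, the expansion in Lemma~\ref{lem:lin} applies to both $M$ and $\Psi$. By \eqref{eq:arsinh}, $|z_e(\Psi)-z(r_e)|\le\log(1/\beta)$. Hence $|Y^*-V^*|_\infty\le CL/\sqrt n$ on $\mathcal E$. Apply Lemma~\ref{lem:comp} and (c), then average over $\beta$. For every sample in $\mathcal G$,
\begin{equation}\label{eq:Ystar}
\sup_B|\Pb^*(Y^*\in B)-\Pb(G\in B)|\le C\Delta.
\end{equation}
Together with \eqref{eq:Y}, this proves Point 1.

\textbf{Step 4: coverage.} We show that $\mathcal B_\alpha$ is nearly a cube on the $z$ scale. Apply \eqref{eq:lin} with $P=f_\beta[r]$ and $M=\Sigma^*$. Given $\beta$, the numbers $a,b,c$ are the entries of a $2\times2$ Inverse-Wishart matrix with identity scale and $n+1$ degrees of freedom. So $\xi_e=\frac12\sqrt n\log(a/b)$ has a continuous symmetric law that depends only on $n$. By (a) and \eqref{eq:arsinh},
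\[
\Pb^*(|Y_e^*-\xi_e|>\gamma)\le\eta,\qquad\gamma=CL/\sqrt n,\quad\eta=2e^{-20L}.
\]
Let $p$ be the level defining $\mathcal B_\alpha$. Let $w_\pm$ be the quantiles of $\xi_e$ of order $1-p\pm\eta$, with $w_+=\infty$ if $p\le\eta$, and set $c_\pm=w_\pm\pm\gamma$. The $(1-p)$-quantiles of $Y_e^*$ and of $-Y_e^*$ lie in $[c_-,c_+]$. Therefore
\begin{equation}\label{eq:cube}
\{|Y|_\infty\le c_-\}\subset\{\rho\in\mathcal B_\alpha\}\subset\{|Y|_\infty\le c_+\},
\end{equation}
and the same inclusions hold for $Y^*$ and $R^*$. A union bound gives
\[
\Pb^*(w_-+\gamma<|Y^*|_\infty\le w_+-\gamma)\le5d\eta.
\]
Let $J$ be the distribution function of $|G|_\infty$. On $\mathcal G$, the last display, \eqref{eq:Ystar} and (c) give $J(c_+)-J(c_-)\le C\Delta$. Since $\Pb^*(R^*\in\mathcal B_\alpha)=1-\alpha$, both $J(c_-)$ and $J(c_+)$ are within $C\Delta$ of $1-\alpha$. By \eqref{eq:cube}, on $\mathcal G$,
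\[
\{J(|Y|_\infty)<1-\alpha-C\Delta\}\subset\{\rho\in\mathcal B_\alpha\}\subset\{J(|Y|_\infty)\le1-\alpha+C\Delta\}.
\]
These thresholds are deterministic, and $J(|G|_\infty)$ is uniform. Point 2 now follows from \eqref{eq:Y}.
\end{proof}

\subsection{Theorem \ref{thm:stars}}\label{app:stars}

Write $\Omega=\Sigma^{-1}$ and $Q=nS$. Let $\mu$ be the prior of $\Omega$ multiplied by $|\Omega|^{n/2}$. The posterior is proportional to $\exp\{-\tr(\Omega Q)/2\}\mu(d\Omega)$, and we call it the tilt of $\mu$ by $Q$. We first solve the problem for two regions. On $2\times2$ matrices $A\succ0$, define
\[
\mu_i(dA)=|A|^{n/2-1}A_{ii}^{-1}\,dA\quad(i=1,2),\qquad\varrho(A)=-\frac{A_{12}}{\sqrt{A_{11}A_{22}}}.
\]

\begin{lemma}\label{lem:biv}
Let $\mu$ be a nonzero measure on $2\times2$ positive-definite matrices whose tilts by all $Q\succ0$ are proper. Then $\varrho$ has law $H(\cdot\mid R(Q)_{12})$ under every such tilt if and only if $\mu=c_1\mu_1+c_2\mu_2$ for some $c_1,c_2\ge0$.
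\end{lemma}

\begin{proof}
Sufficiency is the result of Berger and Sun (2008), and we recall the computation. By symmetry and rescaling, it is enough to treat $\mu_2$ and a matrix $Q$ with unit diagonal and off-diagonal entry $x$. Write $A=T^\top T$, with $T$ lower triangular with positive diagonal. Then $\mu_2(dA)=4T_{11}^{n-1}T_{22}^{n-2}\,dT$ and
\[
\tr(AQ)=T_{11}^2+(T_{21}+xT_{22})^2+(1-x^2)T_{22}^2.
\]
Thus $t(\varrho)=-T_{21}/T_{11}\eqd\{\chi_{n-1}t(x)+Z\}/\chi_n$.

For necessity, use the coordinates $(\varrho,A_{11},A_{22})$. Under every diagonal tilt, $\varrho$ has law $H(\cdot\mid0)$. By uniqueness of Laplace transforms,
\[
\mu=H(d\varrho\mid0)\otimes\mu_0(dA_{11},dA_{22})
\]
for some measure $\mu_0$. Let $\Lambda(s_1,s_2)=\int\exp(-s_1A_{11}-s_2A_{22})\,d\mu_0$.

Now let $Q$ have diagonal $(2s_1,2s_2)$ and correlation $x$. Under its tilt, the density of $\varrho$ with respect to $H(\cdot\mid0)$ is proportional to
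\[
\E\exp(\varrho x\,\Xi),\qquad\Xi=2\sqrt{s_1s_2A_{11}A_{22}},
\]
where $(A_{11},A_{22})$ has law $\exp(-s_1A_{11}-s_2A_{22})\mu_0/\Lambda$. Since $\Xi\le s_1A_{11}+s_2A_{22}$, this function of $\varrho$ is finite and continuous. It equals $1$ at $\varrho=0$. The hypothesis therefore determines the moment generating function of $\Xi$ on $(-1,1)$.

So $\Xi$ has the same moments as it has for $\mu_2$. In that case $s_1A_{11}$ and $s_2A_{22}$ are independent gamma variables with shapes $\nu_\pm=(n\pm1)/2$. With the commuting operators $\theta_i=-s_i\partial/\partial s_i$, the second and fourth moments read
\[
\theta_1\theta_2\Lambda=\nu_+\nu_-\Lambda,\qquad(\theta_1+1)(\theta_2+1)\theta_1\theta_2\Lambda=(\nu_++1)(\nu_-+1)\nu_+\nu_-\Lambda.
\]
Substituting the first equation in the second gives $(\theta_1+\theta_2)\Lambda=(\nu_++\nu_-)\Lambda$. It follows that $(\theta_1-\nu_+)(\theta_1-\nu_-)\Lambda=0$. These last two equations force
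\[
\Lambda=c_1's_1^{-\nu_-}s_2^{-\nu_+}+c_2's_1^{-\nu_+}s_2^{-\nu_-}.
\]
Hence $\mu=c_1\mu_1+c_2\mu_2$. Both coefficients are nonnegative, because $c_1/A_{11}+c_2/A_{22}\ge0$ for all $A$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stars}]
\textbf{Sufficiency.} Make $\Sigma$ block diagonal, with one block for each star and one for each remaining region. On a block of size $p$ with center $k$, use the prior $|\Sigma|^{1-p}\Sigma_{kk}^{-1}d\Sigma$, and take the product over the blocks.

The posterior of a block is an Inverse-Wishart law with $n+p-3>p-1$ degrees of freedom, reweighted by the integrable factor $\Sigma_{kk}^{-1}$. By \eqref{eq:marg}, for $e=\{k,k'\}$ in the block, the posterior of $A=(\Sigma|_e)^{-1}$ is the tilt of $|A|^{n/2-1}A_{k'k'}^{-1}dA$ by $Q|_e$. Lemma~\ref{lem:biv} shows that $e$ is reproduced.

\textbf{Necessity, one edge.} Since $n\ge K$, $Q$ has a positive density on the cone. The tilts are proper for almost all $Q\succ0$, hence for all by monotonicity. By continuity, the identity defining a reproduced edge also holds for all $Q\succ0$.

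Suppose that $e=\{1,2\}$ is reproduced. Let $w$ collect the entries of $\Omega$ outside the block $\Omega|_e$, and let $A=(\Sigma|_e)^{-1}$. As $A$ is a Schur complement, $\Omega=(A\oplus0)+\Omega'(w)$ for a matrix $\Omega'$ depending only on $w$.

Fix $Q|_e$ and let the other entries of $Q$ vary over an open set. By uniqueness of Laplace transforms, for every $y$ the two measures
\[
1_{\{\varrho(A)\le y\}}\exp\{-\tfrac12\tr(A\,Q|_e)\}\,\mu\qquad\text{and}\qquad H(y\mid r_e)\exp\{-\tfrac12\tr(A\,Q|_e)\}\,\mu
\]
have the same $w$-marginal. Let $\mathcal W$ be a Borel set on which $\Omega'$ is bounded. The measure $\mu(dA,\,w\in\mathcal W)$ is then zero or has the property described in Lemma~\ref{lem:biv}. It therefore equals $\kappa_1(\mathcal W)\mu_1+\kappa_2(\mathcal W)\mu_2$. The coefficients are countably additive, because $\mu_1$ and $\mu_2$ are linearly independent. Thus
\begin{equation}\label{eq:decomp}
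\mu(dA,dw)=\mu_1(dA)\kappa_1(dw)+\mu_2(dA)\kappa_2(dw).
\end{equation}

\textbf{Necessity, two adjacent edges.} Suppose that $\{2,3\}$ is reproduced too. We claim that $\kappa_2=0$. Work under the tilt by the identity matrix, and condition on all the entries of $\Omega$ except $y=\Omega_{22}$. Let $y_0$ be the value of $y$ at which $|\Omega|$ vanishes. For $j=1,3$, let $y_j$ be the value at which the determinant of $\Omega$ without row and column $j$ vanishes.

We have $A_{22}=y-y_1$ and $|A|=A_{11}(y-y_0)$, and $A_{11}$ does not depend on $y$. By \eqref{eq:decomp}, the conditional density of $y$ on $(y_0,\infty)$ is proportional to
\[
\exp(-y/2)\,(y-y_0)^{n/2-1}\Big(\frac{c_1}{A_{11}}+\frac{c_2}{y-y_1}\Big),\qquad c_i=\frac{d\kappa_i}{d(\kappa_1+\kappa_2)}(w).
\]
The edge $\{2,3\}$ gives a second expression for this density, in which the last factor has the form $c_3+c_4/(y-y_3)$. The two rational factors are proportional, so $c_2=0$ unless $y_1=y_3$.

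Now $y_1$ is a function of $w$. Given $w$ and $\Omega_{11}$, $y_3$ is a quadratic polynomial in $\Omega_{12}$ with positive leading coefficient. By \eqref{eq:decomp}, $(\Omega_{11},\Omega_{12})$ has a density given $w$. So $y_1\ne y_3$ almost surely, and the claim follows.

By symmetry, $\kappa_1=0$ if region $1$ lies on another reproduced edge. Since $\mu\ne0$, these two situations cannot both occur. Every edge of $\mathcal F$ therefore has an endpoint of degree one, which means that $\mathcal F$ is a union of vertex-disjoint stars.
\end{proof}

\subsection{Theorem \ref{thm:match}}\label{app:match}

\begin{proof}
\textbf{Step 1: the equations.} Define the symmetric matrix $A_e(\Sigma)$ by $dz_e=\tr(A_e\,d\Sigma)$. After rescaling the regions, it is the matrix of Lemma~\ref{lem:lin}. So $\tr(A_e\Sigma)=0$ and $2\tr(A_e\Sigma A_e\Sigma)=1$. The Fisher metric is $\frac12\tr\{(\Sigma^{-1}d\Sigma)^2\}$. Hence the vector field multiplying $\pi$ in \eqref{eq:match} is $X_e=2\Sigma A_e\Sigma$.

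With $A_e$ held fixed, the divergence of $X_e$ is $2(K+1)\tr(A_e\Sigma)=0$. Differentiating $A_e$ adds the contraction of the Hessian of $z_e$ with $\mathcal I^{-1}$. In the linear coordinates of Lemma~\ref{lem:lin}, this is $(2\partial_a^2+2\partial_b^2+\partial_c^2)z_e$ at $(1,1,0)$, which equals $-1+1+\rho_e$ by \eqref{eq:lin}. With $u=\log\pi$, equation \eqref{eq:match} becomes
\begin{equation}\label{eq:pde}
X_eu=-\rho_e.
\end{equation}
Suppose that $u$ solves \eqref{eq:pde} on the triangle $\{1,2,3\}$. The three fields are tangent to the set of matrices $\Sigma'\oplus I_{K-3}$. By restriction, we may assume $K=3$.

\textbf{Step 2: removing the variances.} Use as coordinates $s_k=\log\Sigma_{kk}$ and $y=(\rho_{23},\rho_{13},\rho_{12})$. Averaging $u$ over permutations of the regions preserves \eqref{eq:pde}. So does adding a multiple of $\log|\Sigma|$, since $X_e\log|\Sigma|=0$. We may thus assume $\partial u/\partial s_k=0$ at $\Sigma=I_3$ for all $k$.

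The fields $X_e$ commute with $\partial/\partial s_k$, so $X_e(\partial u/\partial s_k)=0$. Their projections $\bar X_e$ on the $y$ coordinates are linearly independent, because $(X_ez_{e'})$ is the Gram matrix of independent gradients. Every segment from $y=0$ therefore lifts to a curve from $I_3$ tangent to the span of the $X_e$. Along this curve the derivatives $\partial u/\partial s_k$ remain zero. Hence above each $y$ there is a point where they all vanish.

Let $\omega=\sum_i\omega_i\,dy_i$ be the one-form defined by $\omega(\bar X_e)=-\rho_e$. At such a point $du=\omega$, since the two agree on the fields $X_e$ and $\partial/\partial s_k$. Consequently
\[
\omega([\bar X_e,\bar X_{e'}])=[X_e,X_{e'}]u=\bar X_e\,\omega(\bar X_{e'})-\bar X_{e'}\,\omega(\bar X_e).
\]
This says that $d\omega=0$.

\textbf{Step 3: the form is not closed.} Let $\Theta_{ij}=\nabla y_i^\top\mathcal I^{-1}\nabla y_j$. This is the asymptotic covariance of the sample correlations (Pearson and Filon, 1898). For $\{i,j,l\}=\{1,2,3\}$,
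\[
\Theta_{ii}=(1-y_i^2)^2,\qquad\Theta_{ij}=y_l(1-y_i^2-y_j^2)-\tfrac12y_iy_j(1-y_1^2-y_2^2-y_3^2).
\]
The definition of $\omega$ reads $\sum_j\Theta_{ij}\omega_j=-y_i(1-y_i^2)$. As $\Theta(0)=I_3$, the solution is analytic near $0$. Solving degree by degree gives
\[
\omega_3=-y_3+2y_1y_2-y_3^3-\tfrac52y_3(y_1^2+y_2^2)+y_1y_2\big(9y_3^2+\tfrac52y_1^2+\tfrac52y_2^2\big)+O(|y|^5),
\]
and $\omega_1,\omega_2$ follow by permuting the indices. Therefore
\[
\frac{\partial\omega_3}{\partial y_2}-\frac{\partial\omega_2}{\partial y_3}=\tfrac32\,y_1(y_3^2-y_2^2)+O(|y|^4).
\]
This is not identically zero, which contradicts Step 2.
\end{proof}

\end{document}
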